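\documentclass{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{weakpoisson}{Assumption 4$'$}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MK}{\mathsf{P}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tps}{\theta_{PS}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\oL}{\overline{L}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\oc}{\overline{c}}
\newcommand{\hg}{\widehat{\nabla\ell}}
\newcommand{\CLW}{C_{\mathrm{LW}}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}

\title{State Dependent Performative Prediction via Pathwise Contraction:\\ A Short Proof}
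\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li and Wai on performative prediction with stateful agents. The theorem says that stochastic gradient descent, fed by a controlled Markov chain, approaches the performative stable solution with a mean squared error of the order of the step size. Our proof rests on two observations. First, each update is a contraction plus a bounded vector, so the iterates never leave a fixed ball. Second, the Markov noise needs to be corrected only at the stable solution, so the correction does not move with the iterate. A scalar induction then gives the theorem, with a constant no larger than the original one. It also removes the smoothness assumption on the Poisson solution and every step size restriction that involves the chain. With smoothness retained, we recover the original bound under a weaker form of the Poisson assumption as well.
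\end{abstract}

\section{Introduction}
A deployed model often changes the data on which it is later trained. For example, applicants who know a credit scoring rule adjust their profiles to it. \citet{perdomo2020} formalized this feedback as the \emph{performative prediction} problem
\begin{equation}\label{eq:perf}
\min_{\theta\in\RR^d}~\EE_{z\sim\cD(\theta)}[\ell(\theta;z)],
\end{equation}
in which the law $\cD(\theta)$ of the sample depends on the decision $\theta$. \citet{mendler2020} and \citet{drus2020} analyzed stochastic gradient methods that receive a fresh sample from $\cD(\theta_k)$ at iteration $k$.

\citet{liwai2021} allowed the agents to adapt gradually, so that the samples form a Markov chain (MC) controlled by the learner. Their main theorem bounds the mean squared error of the resulting stochastic approximation (SA) algorithm by a transient term plus $\mathcal{O}(\gamma_k)$, where $\gamma_k$ is the step size. No projection is used. Their proof unrolls the error recursion and splits the accumulated bias into five terms. This leaves an inequality involving all past errors, whose stability is studied through two majorizing sequences. We show that these steps can be avoided. Our contributions are as follows.
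\begin{itemize}
\item We observe that the hypotheses of the theorem confine the iterates to an explicit ball on \emph{every} sample path, whatever the agents do. This replaces the stability analysis.
\item We apply the Poisson equation only to the gradient at the stable solution. This gives a one-step recursion, which we solve by induction. The outcome, Theorem~\ref{th:main}, contains the theorem of Li and Wai, including its explicit constant, and has fewer hypotheses.
\item Li and Wai state their Poisson assumption for all pairs of parameters, but their proof needs it only when the two coincide. Theorem~\ref{th:main} uses the assumption as stated. Theorem~\ref{th:diag} obtains their bound from the weaker form too.
\end{itemize}
We describe the algorithm in \S\ref{sec:setup}, state the results in \S\ref{sec:result}, and derive Theorem~\ref{th:main} from three lemmas in \S\ref{sec:pf}. The lemmas are proved in Appendix~\ref{app:miss}. Appendix~\ref{app:diag} proves Theorem~\ref{th:diag} and is not needed for Theorem~\ref{th:main}.

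\paragraph{Related Works}
Treating Markov noise with the Poisson equation, or with a perturbed Lyapunov function, is classical \citep{benveniste1990,kushner2003}. \citet{karimi2019} gave a finite-time analysis for controlled chains. The shortest arguments that we know for unprojected SA use the Poisson equation in a one-step recursion \citep{haque2024tight,haque2024,liu2026}. These works concern a fixed kernel, and they are the closest to ours in technique. In \citet{liu2026}, for instance, the Poisson solution is evaluated at the moving iterate and added to the Lyapunov function, together with a shift that keeps the sum non-negative. One must then bound the variation of the solution and of the step size, absorb the errors into the drift, and compare the corrected function with the squared error. The last two steps require the step size to be small relative to the Poisson solution. We borrow the one-step correction, but the proof of Theorem~\ref{th:main} needs neither variation bound and no such smallness. Among other approaches, \citet{li2026} handle adaptive kernels with a look-back window of logarithmic length, and \citet{mitra2024} simplifies the analysis of TD learning by first bounding the iterates in expectation.

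Our savings come from a hypothesis that Li and Wai make and the general SA results do not: each \emph{sample} loss is strongly convex. It is a standard fact that a gradient step on such a loss is a contraction; see, e.g., \citet{hardt2016}. The idea of using this hypothesis to measure the noise only at the solution appears in \citet{mishchenko2020} for random reshuffling and in \citet{even2023} for an uncontrolled MC. Our contribution is to combine it with the Poisson equation of a controlled chain.

\paragraph{Notations}
We write $\ip{x}{y}=x^\top y$ and $\|\cdot\|$ for the Euclidean norm. Gradients are taken in the first argument. Samples lie in a subset $\Zs$ of a Euclidean space. For a Markov kernel $\MK$ on $\Zs$, we set $\MK v(z)=\int v(z')\MK(z,\mathrm{d}z')$. All functions and kernels are jointly measurable.

\section{State-dependent Performative Prediction}\label{sec:setup}
Let $\nabla f(\theta';\theta)=\EE_{z\sim\cD(\theta)}[\nabla\ell(\theta';z)]$. The target associated with \eqref{eq:perf} is the \emph{performative stable} solution $\tps$, which is optimal for the distribution that it induces:
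\begin{equation}\label{eq:ps}
\tps=\operatorname*{arg\,min}_{\theta\in\RR^d}\EE_{z\sim\cD(\tps)}[\ell(\theta;z)],\qquad\text{so that}\qquad\nabla f(\tps;\tps)=0 .
\end{equation}
The agents are described by Markov kernels $\MK_\theta$ with stationary distributions $\cD(\theta)$. Fix $\theta_0\in\RR^d$ and an initial state $z_0$, and let $\cF_k$ be generated by $z_0,\dots,z_k$. For $k\ge0$, the state-dependent SA algorithm performs
\begin{equation}\label{eq:sa}
\textit{Agent:}~~z_{k+1}\,|\,\cF_k\sim\MK_{\theta_k}(z_k,\cdot),\qquad
\textit{Learner:}~~\theta_{k+1}=\theta_k-\gamma_{k+1}\nabla\ell(\theta_k;z_{k+1}).
\end{equation}
Since $z_{k+1}$ need not have conditional law $\cD(\theta_k)$, the gradient estimate is in general biased.

\begin{Exa}[Agent with Inertia]\label{ex:inertia}
In each round, the agent draws a new sample from $\cD(\theta)$ with probability $\rho\in(0,1]$, and otherwise repeats the last one. Thus $\MK_\theta(z,\cdot)=(1-\rho)\delta_z+\rho\,\cD(\theta)$.
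\end{Exa}

\section{Main Results}\label{sec:result}
We list the assumptions of \citet{liwai2021} with their original numbering. Each holds for all $\theta,\theta'\in\RR^d$ and $z,z'\in\Zs$. The first three concern the loss.
\begin{assumption}\label{ass:strong}
$\ell(\theta;z)\ge\ell(\theta';z)+\ip{\nabla\ell(\theta';z)}{\theta-\theta'}+\frac{\mu}{2}\|\theta-\theta'\|^2$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{ass:lip}
$\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.
\end{assumption}
\begin{assumption}\label{ass:noise}
$\|\nabla\ell(\theta;z)-\nabla f(\theta;\tps)\|\le\sigma(1+\|\theta-\tps\|)$.
\end{assumption}
The other three concern the agents.
\begin{assumption}\label{ass:poisson}
A function $\hg:\RR^d\times\Zs\to\RR^d$ solves the Poisson equation
\begin{equation}\label{eq:poisson}
\nabla\ell(\theta';z)-\nabla f(\theta';\theta)=\hg(\theta';z)-\MK_\theta\hg(\theta';z).
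\end{equation}
\end{assumption}
\begin{assumption}\label{ass:smooth}
$\|\MK_\theta\hg(\theta;z)-\MK_{\theta'}\hg(\theta';z)\|\le L_P\|\theta-\theta'\|$.
\end{assumption}
\begin{assumption}\label{ass:sens}
$W_1(\cD(\theta),\cD(\theta'))\le\epsilon\|\theta-\theta'\|$, where $W_1$ is the Wasserstein distance with cost $\|z-z'\|_1$.
\end{assumption}
Their theorem is expressed through constants $\oL,\hL>0$ such that, for all $\theta$ and $z$,
\begin{equation}\label{eq:growth}
\|\nabla\ell(\theta;z)\|\le\oL(1+\|\theta-\tps\|),\qquad
\max\big\{\|\hg(\theta;z)\|,\|\MK_\theta\hg(\theta;z)\|\big\}\le\hL(1+\|\theta-\tps\|).
\end{equation}
We keep \eqref{eq:growth} in force throughout. The constant $\hL$ reflects the mixing time. In Example~\ref{ex:inertia}, $\hg=\nabla\ell/\rho$ solves \eqref{eq:poisson}, and we may take $\hL=\oL/\rho$.

Set $\tmu:=\mu-L\epsilon$ and $\Delta_k:=\EE\|\theta_k-\tps\|^2$. We consider positive, non-increasing step sizes with
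\begin{equation}\label{eq:step}
\frac{\gamma_k}{\gamma_{k+1}}\le1+\frac{\gamma_{k+1}\tmu}{4}\quad(k\ge1),\qquad\gamma_1\le\frac{\tmu}{2L^2},
\end{equation}
and we seek a bound of the form
\begin{equation}\label{eq:main}
\Delta_k\le\prod_{i=1}^k\Big(1-\frac{\gamma_i\tmu}{2}\Big)\Delta_0+C\gamma_k\qquad\text{for all }k\ge1.
\end{equation}
Theorem~1 of \citet{liwai2021} asserts \eqref{eq:main} with $C=\CLW$ under Assumptions~\ref{ass:strong}--\ref{ass:sens}, $\tmu>0$, \eqref{eq:step}, and the further restriction
\begin{equation}\label{eq:stepLW}
\gamma_1\le\min\Big\{\frac{\tmu}{2C_2},~\frac{\min\{\tmu/3,\,3\hL\}}{C_3+3\tmu\hL},~\frac1{6\hL}\Big\}.
\end{equation}
With $\varsigma=1+\gamma_1\tmu/4$, their constants are
\begin{gather*}
C_1=\varsigma\big(L_P\oL+4\oL\hL+(1+\tmu)\hL\big),\qquad C_2=2\varsigma L_P\oL,\qquad C_3=C_1+2\varsigma(1+\tmu)\hL,\\
\overline\Delta=3\Delta_0+\frac{\varsigma}{9\hL^2}\big(4\sigma^2+2C_1+\tmu\hL\big),\qquad
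\CLW=3\hL\overline\Delta+\frac{4\varsigma}{\tmu}\big(4\sigma^2+2C_1+\tmu\hL+(C_3+3\tmu\hL)\overline\Delta\big).
\end{gather*}
We prove the following stronger statement.
\begin{center}
\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{th:main}
Let Assumptions~\ref{ass:strong}--\ref{ass:poisson} and \ref{ass:sens} hold with $\epsilon<\mu/L$, and let the step sizes satisfy \eqref{eq:step}. Then \eqref{eq:main} holds with
\[
C=C_\star:=4\hL\sqrt{\Delta_0}+\frac8{\tmu}\Big(\sigma^2+2\oL\hL+\frac{\gamma_1(\oL\hL)^2}{\tmu}\Big).
\]
If Assumption~\ref{ass:smooth} and \eqref{eq:stepLW} also hold, then $C_\star\le\CLW$.
\end{Theorem}
\end{minipage}}
\end{center}
Condition \eqref{eq:step} involves neither $\hL$ nor $L_P$. Slow agents therefore enlarge the constant but do not restrict the step size. Constant step sizes are allowed. So is $\gamma_k=a_0/(a_1+k)$ with $a_0\ge8/\tmu$ and $a_1\ge2a_0L^2/\tmu$, which gives $\Delta_k=\mathcal{O}(1/k)$.

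\paragraph{On a Weaker Poisson Assumption}
Assumption~\ref{ass:poisson} asks one function $\hg(\theta';\cdot)$ to serve every kernel $\MK_\theta$, and Theorem~\ref{th:main} uses this. The requirement holds in Example~\ref{ex:inertia}, but it does not follow from ergodicity alone. The argument of Li and Wai uses only the following.
\begin{weakpoisson}
Equation \eqref{eq:poisson} holds whenever $\theta'=\theta$.
\end{weakpoisson}
Our proof scheme covers this case once Assumption~\ref{ass:smooth} is restored.
\begin{center}
\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{th:diag}
Let Assumptions~\ref{ass:strong}--\ref{ass:noise}, 4$\,'$, \ref{ass:smooth} and \ref{ass:sens} hold with $\epsilon<\mu/L$, and let the step sizes satisfy \eqref{eq:step}. Put $R=\max\{\sqrt{\Delta_0},2\oL/\tmu\}$. Then:

{\sf (i)} the bound \eqref{eq:main} holds with $C=4(1+R)^2\big(\hL+\oL(\oL+2L_P+2\hL)/\tmu\big)$;

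{\sf (ii)} under \eqref{eq:stepLW}, it also holds with $C=\CLW$.
\end{Theorem}
\end{minipage}}
\end{center}

\section{Proof Outline of Theorem~\ref{th:main}}\label{sec:pf}
Write $x_k=\theta_k-\tps$ and $q_k=1-\gamma_k\tmu/2$. Since $\tmu\le\mu\le L$, condition \eqref{eq:step} gives $q_k\in[3/4,1)$. We split the stochastic gradient at the stable solution, keeping the sample fixed:
\begin{equation}\label{eq:split}
g_{k+1}:=\nabla\ell(\theta_k;z_{k+1})=d_{k+1}+\xi(z_{k+1}),\qquad\xi(z):=\nabla\ell(\tps;z).
\end{equation}
By Assumptions~\ref{ass:strong}--\ref{ass:noise}, \eqref{eq:ps} and \eqref{eq:growth}, on every sample path,
\begin{equation}\label{eq:facts}
\ip{x_k}{d_{k+1}}\ge\mu\|x_k\|^2,\qquad\|d_{k+1}\|\le L\|x_k\|,\qquad\|\xi(z)\|\le\min\{\sigma,\oL\}.
\end{equation}
Thus $d_{k+1}$ pulls the iterate towards $\tps$ without any averaging, while $\xi$ is bounded. This settles stability.
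\begin{Lemma}\label{lem:ball}
Under Assumptions~\ref{ass:strong}--\ref{ass:noise} and \eqref{eq:step}, every sample path satisfies $\|x_k\|\le R:=\max\{\|x_0\|,2\oL/\tmu\}$ for all $k\ge0$.
\end{Lemma}
The proof is in Appendix~\ref{app:ball}. In particular, all expectations below are finite.\footnote{Lemma~\ref{lem:ball} also bypasses a faulty step in the October 2021 version of \citet[Appendix~C.3]{liwai2021}. There, $\sum_{s\le t}2^{s-t}\sum_{k\le s}\gamma_k^2$ is bounded by $2\sum_{k\le t}2^{k-t}\gamma_k^2$. For a constant step size $\gamma$, the former is at least $t\gamma^2$ and the latter is at most $4\gamma^2$.}

Only the fixed function $\xi$ remains to be averaged along the chain. Define
\[
w(z):=\MK_{\tps}\hg(\tps;z),\qquad c_k:=2\,\EE\ip{x_k}{w(z_k)}.
\]
By \eqref{eq:growth} we have $\|w(z)\|\le\hL$, so Lemma~\ref{lem:ball} gives $|c_k|\le2\hL R$. The Markov bias enters the recursion as an increment of this bounded sequence.
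\begin{Lemma}\label{lem:step}
Under Assumptions~\ref{ass:strong}--\ref{ass:poisson}, \ref{ass:sens} and \eqref{eq:step}, for all $k\ge0$,
\begin{equation}\label{eq:rec}
\Delta_{k+1}\le q_{k+1}\Delta_k+\gamma_{k+1}(c_{k+1}-c_k)+A\gamma_{k+1}^2,
\end{equation}
where $A=2\sigma^2+2\oL\hL+2\gamma_1(\oL\hL)^2/\tmu$.
\end{Lemma}
The proof, in Appendix~\ref{app:step}, expands one square and takes one conditional expectation. The recursion is solved by induction in Appendix~\ref{app:solve}.
\begin{Lemma}\label{lem:solve}
Assume \eqref{eq:step}. If two real sequences satisfy \eqref{eq:rec} with some $A\ge0$, and $|c_k|\le\oc$ for all $k\ge0$, then \eqref{eq:main} holds with $C=4A/\tmu+2\oc$.
\end{Lemma}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemmas~\ref{lem:step} and \ref{lem:solve} with $\oc=2\hL(\sqrt{\Delta_0}+2\oL/\tmu)\ge2\hL R$. This gives \eqref{eq:main} with $C=C_\star$. To compare the constants, note that $\varsigma\ge1$, $\overline\Delta\ge3\Delta_0$ and $C_3\ge C_1\ge4\oL\hL$. Hence \eqref{eq:stepLW} implies $\gamma_1\oL\hL\le\tmu/12$, and
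\[
C_\star\le2\hL+2\hL\Delta_0+\frac{8\sigma^2+17\oL\hL}{\tmu}\le4\hL+9\hL\Delta_0+\frac{16\sigma^2+32\oL\hL}{\tmu}\le\CLW.\qedhere
\]
\end{proof}

\paragraph{Conclusions \& Limitations}
The theorem of Li and Wai follows from a pathwise bound, a Poisson correction at one point, and a scalar induction. The argument has two limitations. First, it relies on strong convexity of every sample loss, as in Assumption~\ref{ass:strong}. Lemma~\ref{lem:ball} can fail if only the expected loss is strongly convex. Second, we dispense with Assumption~\ref{ass:smooth} only under Assumption~\ref{ass:poisson} as stated. Under Assumption~4$'$ the correction moves with the iterate, as in earlier work, and matching the constant $\CLW$ takes more arithmetic.

\appendix
\section{Missing Proofs in Section~\ref{sec:pf}}\label{app:miss}
When $k$ is fixed, we write $\gamma,q,g,d$ for $\gamma_{k+1},q_{k+1},g_{k+1},d_{k+1}$, and we set $r=\|x_k\|$.

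\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
By \eqref{eq:facts} and \eqref{eq:step}, $\|x_k-\gamma d\|^2\le(1-2\gamma\mu+\gamma^2L^2)r^2\le(1-\gamma\tmu)r^2\le q^2r^2$. Therefore
\[
\|x_{k+1}\|\le qr+\gamma\oL=qr+(1-q)\,\frac{2\oL}{\tmu},
\]
which is at most $R$ whenever $r\le R$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
The function $\xi$ is $L$-Lipschitz and has mean zero under $\cD(\tps)$. Coupling $\cD(\theta_k)$ with $\cD(\tps)$ and using Assumption~\ref{ass:sens}, we get
\begin{equation}\label{eq:sens}
\|\nabla f(\tps;\theta_k)\|\le L\epsilon\,r .
\end{equation}
Let $v=\hg(\tps;\cdot)$. Equation \eqref{eq:poisson} with $\theta'=\tps$ reads $\MK_\theta v=v-\xi+\nabla f(\tps;\theta)$. Taking $\theta=\tps$ shows that $v=\xi+w$. Taking $\theta=\theta_k$ then shows that
\[
\EE[\xi(z_{k+1})+w(z_{k+1})\,|\,\cF_k]=w(z_k)+\nabla f(\tps;\theta_k).
\]
Put $w^+=w(z_{k+1})$. Together with \eqref{eq:split}, \eqref{eq:facts} and \eqref{eq:sens}, the last identity gives
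\begin{equation}\label{eq:drift}
\EE\ip{x_k}{g+w^+}\ge\tmu\Delta_k+c_k/2 .
\end{equation}
Next, $x_{k+1}=x_k-\gamma g$ yields
\begin{equation}\label{eq:square}
\|x_{k+1}\|^2-2\gamma\ip{x_{k+1}}{w^+}=r^2-2\gamma\ip{x_k}{g+w^+}+\gamma^2\big(\|g\|^2+2\ip{g}{w^+}\big).
\end{equation}
By \eqref{eq:facts}, \eqref{eq:step}, \eqref{eq:growth} and Young's inequality,
\[
\|g\|^2\le2\sigma^2+2L^2r^2\le2\sigma^2+\frac{\tmu r^2}{\gamma},\qquad
2\ip{g}{w^+}\le2\oL\hL(1+r)\le2\oL\hL+\frac{2\gamma(\oL\hL)^2}{\tmu}+\frac{\tmu r^2}{2\gamma}.
\]
So the last term of \eqref{eq:square} is at most $A\gamma^2+\frac32\gamma\tmu r^2$. Taking expectations in \eqref{eq:square} and using \eqref{eq:drift}, we obtain $\Delta_{k+1}-\gamma c_{k+1}\le q\Delta_k-\gamma c_k+A\gamma^2$. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}\label{app:solve}
Let $G_k=q_1\cdots q_k$, $G_0=1$ and $\gamma_0:=\gamma_1$. It suffices to show that
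\[
\Delta_k\le G_k\Delta_0+\gamma_k\big(4A/\tmu+\oc+c_k\big).
\]
This holds for $k=0$ because $\oc+c_0\ge0$. Suppose that it holds for $k$. By \eqref{eq:step}, $q\gamma_k\le\gamma(1-\gamma\tmu/2)(1+\gamma\tmu/4)\le\gamma(1-\gamma\tmu/4)\le\gamma$. Since $\oc+c_k\ge0$, inequality \eqref{eq:rec} gives
\begin{align*}
\Delta_{k+1}&\le G_{k+1}\Delta_0+\gamma\Big(1-\frac{\gamma\tmu}4\Big)\frac{4A}{\tmu}+\gamma(\oc+c_k)+\gamma(c_{k+1}-c_k)+A\gamma^2\\
&=G_{k+1}\Delta_0+\gamma\big(4A/\tmu+\oc+c_{k+1}\big),
\end{align*}
which is the claim for $k+1$. \qed

\section{Convergence Analysis with the Weaker Poisson Assumption}\label{app:diag}
Lemmas~\ref{lem:ball} and \ref{lem:solve} and inequality \eqref{eq:sens} do not use the Poisson equation, so we only need a substitute for Lemma~\ref{lem:step}. Keep the abbreviations of Appendix~\ref{app:miss}, let $u(\theta,z)=\MK_\theta\hg(\theta;z)$, and redefine
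\[
c_k=2\,\EE\ip{x_k}{u(\theta_k,z_k)},\qquad w^+=u(\theta_{k+1},z_{k+1}).
\]
By Assumption~4$'$, $g+u(\theta_k,z_{k+1})=\nabla f(\theta_k;\theta_k)+\hg(\theta_k;z_{k+1})$. Given $\cF_k$, this has mean $\nabla f(\theta_k;\theta_k)+u(\theta_k,z_k)$. Assumption~\ref{ass:strong} and \eqref{eq:sens} give
\[
\ip{x_k}{\nabla f(\theta_k;\theta_k)}\ge\mu r^2+\ip{x_k}{\nabla f(\tps;\theta_k)}\ge\tmu r^2,
\]
and Assumption~\ref{ass:smooth} gives $\|w^+-u(\theta_k,z_{k+1})\|\le L_P\gamma\|g\|$. Hence \eqref{eq:drift} holds after subtracting $L_P\gamma\,\EE[r\|g\|]$ from its right-hand side. The identity \eqref{eq:square} is valid for any vector $w^+$, so with \eqref{eq:growth} we get
\begin{equation}\label{eq:recdiag}
\begin{split}
\Delta_{k+1}&\le(1-2\gamma\tmu)\Delta_k+\gamma(c_{k+1}-c_k)+\gamma^2\,\EE[e],\\
e&:=\|g\|^2+2\|g\|\big(L_Pr+\hL(1+\|x_{k+1}\|)\big).
\end{split}
\end{equation}

\paragraph{Proof of Theorem~\ref{th:diag} (i)}
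By Lemma~\ref{lem:ball} and \eqref{eq:growth}, $e\le A:=\oL(\oL+2L_P+2\hL)(1+R)^2$ and $|c_k|\le2\hL(1+R)^2$. Now apply Lemma~\ref{lem:solve}. \qed

\paragraph{Proof of Theorem~\ref{th:diag} (ii)}
We bound $e$ and $c_k$ again, this time without $R$. Set $\sigma_0=\min\{\sigma,\oL\}$, $D=L_P\oL+4\oL\hL$ and $s=6\gamma_1\hL$. Then $C_1\ge D+\tmu\hL$ and $C_3+3\tmu\hL\ge D+6\tmu\hL$, so \eqref{eq:stepLW} implies
\begin{equation}\label{eq:small}
\gamma_1D/\tmu+s\le1/3,\qquad\gamma_1\oL\hL\le\tmu/12,\qquad\gamma_1\oL\le3/4 .
\end{equation}
The last inequality gives $1+\|x_{k+1}\|\le\frac74(1+r)$. Consequently,
\begin{align*}
e&\le(\sigma_0+Lr)^2+2L_P\oL\,r(1+r)+\tfrac72\oL\hL(1+r)^2\\
&\le\big(4\sigma_0^2+\tfrac43L^2r^2\big)+L_P\oL\big(2+\tfrac52r^2\big)+\oL\hL\big(6+10r^2\big)=A+\big(\tfrac43L^2+\tfrac52D\big)r^2,
\end{align*}
where now $A:=4\sigma_0^2+2D-2\oL\hL$. Since $\gamma(\frac43L^2+\frac52D)\le(\frac23+\frac56)\tmu=\frac32\tmu$, inequality \eqref{eq:recdiag} implies \eqref{eq:rec}.

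Let $M=\sup_k\Delta_k$, which is finite by Lemma~\ref{lem:ball}. From \eqref{eq:growth} and $2r(1+r)\le1+3r^2$ we get $|c_k|\le\hL(1+3M)$. Lemma~\ref{lem:solve} thus gives \eqref{eq:main} with $C=4A/\tmu+2\hL+6\hL M$. In particular $M\le\Delta_0+\gamma_1C$, and \eqref{eq:small} yields
\[
(1-s)M\le\Delta_0+\frac{16\gamma_1\oL^2}{\tmu}+8\Big(\frac13-s\Big)+\frac s3\le\Delta_0+\frac{4\oL}{3\hL}+\frac83(1-s).
\]
As $s\le1/3$, we have $M\le\frac32\Delta_0+2\oL/\hL+\frac83$. Therefore
\begin{equation}\label{eq:ours}
C\le4A/\tmu+18\hL+9\hL\Delta_0+12\oL .
\end{equation}

It remains to bound $\CLW$ from below. If $\|\theta-\tps\|=t$, then $\mu t\le\|\nabla\ell(\theta;z)-\xi(z)\|\le\oL(2+t)$. Letting $t\to\infty$ shows that $\oL\ge\mu\ge\tmu$. Also $\overline\Delta\ge3\Delta_0+8\oL/(9\hL)$. Hence
\[
\CLW\ge\frac{16\sigma^2+8D}{\tmu}+12\hL+27\hL\overline\Delta\ge\frac{4A}{\tmu}+20\hL+81\hL\Delta_0+24\oL,
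\]
which exceeds the right-hand side of \eqref{eq:ours}. \qed

\end{document}
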